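# On Best Approximation by Sums of Ridge Functions under a Fixed Outer Function

Claude

*Autonomous unpublished manuscript*

Let $M_n$ be the set of sums of $n$ arbitrary continuous ridge functions on the unit ball of $\mathbf R^d$, $d\ge2$. It is known that $M_n$ approximates functions of smoothness $r$ only with the order $n^{-r/(d-1)}$. We prove that a fixed number of multiplications removes this barrier. Determinants of order $d$ with entries in $M_n$ approximate every Lipschitz function uniformly with error $O(\exp(-n^\gamma))$, where $\gamma=\gamma(d)>0$. No polynomial of degree less than $d$ can replace the determinant. For $d=2$ one multiplication gives the error $O(e^{-cn})$, and the exponent is optimal up to a factor $\log n$. No bound is imposed on the magnitude or smoothness of the ridge functions.

## 1. INTRODUCTION

This paper concerns approximation by several sums of ridge functions combined through one fixed elementary function. For $d\ge2$ put

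$$M_n=\Big\{\sum_{l=1}^n h_l(a_l\cdot x):\ a_l\in\mathbf R^d,\ h_l\in C(\mathbf R)\Big\}.$$

This set contains every neural network with one hidden layer of $n$ continuous units.

Maiorov [10] proved that the deviation in $L_2$ of the Sobolev class of smoothness $r$ from $M_n$ has the order $n^{-r/(d-1)}$. Other norms are treated in Maiorov [11] and in Geuchen, Salanevich, Schavemaker, and Voigtlaender [5]. The lower bound rests on a count of parameters. After projection onto the polynomials of degree $s$, each ridge function retains about $s$ parameters, while the target has about $s^d$.

At the other extreme is the theorem of Kolmogorov [8]. Every continuous function is a sum of $2d+1$ terms $\psi_j(S_j)$, with $S_j\in M_d$ and with continuous outer functions $\psi_j$ that depend on the target. Maiorov and Pinkus [12] deduced that networks of fixed size with two hidden layers are dense, for a specially built activation. Yarotsky [19] and Shen, Yang, and Zhang [15] obtained dense networks of fixed size with explicit activations. In all these constructions an irregular or periodic function acts on the output of a nonlinear layer.

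We ask whether an outer function of this kind is necessary. *Does Maiorov's power law survive when a fixed number of elements of $M_n$ are substituted into a fixed polynomial?* The count of parameters suggests that it does. So does the closest result known to us: by Malykhin [13, Statement 4.2], sums of $n$ products $u_1(x_1)\cdots u_d(x_d)$ have the same order $n^{-r/(d-1)}$ on the unit ball of $C^r$, although they use more and more multiplications (see also Bazarkhanov and Temlyakov [2]). We show that the answer is nevertheless negative, and we find the exact degree at which the power law fails.

Let $B^d$ be the closed unit ball and $L_q=L_q(B^d)$. For a positive integer $r$ let

$$W_p^{r,d}=\{f:\ \|D^\alpha f\|_{L_p}\le1\text{ for all }|\alpha|\le r\},\qquad dist(W,\mathcal H,L_q)=\sup_{f\in W}\inf_{g\in\mathcal H}\|f-g\|_{L_q}.$$

For a real polynomial $\Phi$ in $v$ variables set

$$\Phi(M_n)=\{\Phi(S_1,\dots,S_v):\ S_1,\dots,S_v\in M_n\}.$$

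We write $\det_d$ for the determinant of order $d$, regarded as a polynomial in its entries. The letters $c,c_1,\dots$ denote positive constants, which may change from line to line and never depend on $n$ or on the function being approximated.

**THEOREM 1.** *Let $d\ge2$, $r\in\mathbf N$, $1\le q\le p\le\infty$, and $n\ge2$.*

(a) *There is $\gamma=\gamma(d)>0$ such that*
$$dist(W_p^{r,d},\det\nolimits_d(M_n),L_q)\le c\exp(-n^\gamma).$$

(b) *If $\Phi$ is a polynomial of degree $k$, $1\le k<d$, then*
$$dist(W_p^{r,d},\Phi(M_n),L_q)\ge c\,n^{-kr/(d-k)}.$$

(c) *For every polynomial $\Phi$,*
$$dist(W_p^{r,d},\Phi(M_n),L_q)\ge\exp(-cn\log n).$$

*In (b) and (c) the constant depends also on $\Phi$.*

The matrices in (a) have Hessenberg form, and their determinants take only $d(d-1)/2$ multiplications. All the directions and the first $d-1$ columns are independent of $f$. The last column depends linearly on $f$.

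In the plane one multiplication is enough, and one of the factors can be chosen once and for all.

**THEOREM 2.** *There is a dense $G_\delta$ set of functions $w\in C[-1,1]$ such that, for $r\in\mathbf N$, $1\le q\le p\le\infty$, and $n\ge2$,*
$$\exp(-c_1n\log n)\le dist\big(W_p^{r,2},\,M_n+w(x_1)M_n,\,L_q\big)\le c_2e^{-c_3n}.$$

For fixed directions the approximants in Theorem 2 are linear superpositions in the sense of Vitushkin and Henkin [17], who proved that such spaces are nowhere dense among the continuous functions of two variables. They can still be exponentially close to the whole Lipschitz class.

In integral norms it suffices to multiply single ridge functions, and then the order of the exponent is exact. Let $M_n^{(m)}$ consist of the functions $S+g_1h_1+\dots+g_mh_m$ with $S\in M_n$ and $g_l,h_l\in M_1$.

**THEOREM 3.** *Let $r,m\in\mathbf N$, $1\le q<m+1$, and $q\le p\le\infty$. Then for all $n\ge1$*
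$$e^{-c_1n}\le dist(W_p^{r,2},M_n^{(m)},L_q)\le c_2e^{-c_3n}.$$

Thus in $L_2$ on the disc, adding two products to $M_n$ changes the order $n^{-r}$ into exponential decay.

For networks we obtain a second hidden layer of fixed width with an ordinary activation, such as $\tanh$.

**COROLLARY.** *Let $d,r,p,q$ be as in Theorem 1. Let $\sigma\in C(\mathbf R)$ be of class $C^d$ near a point at which $\sigma^{(d)}\ne0$. The deviation in $L_q$ of $W_p^{r,d}$ from the set of functions*
$$b_0+\sum_{j=1}^{K}b_j\,\sigma(S_j),\qquad b_j\in\mathbf R,\quad S_j\in M_n,$$
*is at most $c\exp(-n^{\gamma'})$, $\gamma'=\gamma'(d)>0$, if $K=4^d$. If $d=2$, it is at most $c_1e^{-c_2n}$ already for $K=2$.*

As in [10], only the number of ridge functions is counted. Ours are large and oscillate very rapidly, so these results describe expressive power and do not give a stable algorithm. We do not determine the best $\gamma$ for $d\ge3$, or whether the condition $q<m+1$ is necessary.

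The proof goes as follows. In Section 2 we show that subtracting $O(\log s)$ ridge functions from a trigonometric polynomial of degree $s$ in $y$ can multiply each coefficient by its own Riesz product. With suitable phases, only $O(\log s)$ of these products are significant at any point. This yields a short sum of products of ridge functions, whose scales can be separated as widely as we please. In Section 3 we use this separation to pack all the products into one. The unwanted cross terms depend, up to a small error, on one variable fewer, and induction on the dimension produces the determinant. Section 4 contains the exponential lower bounds, and Section 5 completes the proofs. Known results that we use are stated in the Appendix.

## 2. RIESZ PRODUCTS AND RIDGE FUNCTIONS IN THE PLANE

We denote the Lipschitz constant of $F$ by $\operatorname{Lip}F$. A function $F$ on $\mathbf R^k$ has *size at most* $\lambda$ if $|F|\le e^\lambda$ and $\operatorname{Lip}F\le e^\lambda$.

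Given positive integers $s,J,m$ and phases $\varphi_{\xi j}$, consider the Riesz products (see [20, Chap. V])

$$P_\xi(u)=\prod_{j=1}^J\big(1+\cos(\xi u_j+\varphi_{\xi j})\big),\qquad u\in\mathbf R^J,\quad \xi=0,\dots,s.$$

Let $P^*(u)$ be the $(m+1)$st largest of these numbers, or $0$ if $m>s$. The use of fractional moments in the next lemma goes back to Kakutani [7].

**LEMMA 1.** *Let the phases be independent and uniformly distributed on $[0,2\pi]$.*

(1) *If $0<q<m+1$, then $\mathbf E\,P^*(u)^q\le(s+1)^{m+1}\theta^J$ for every $u$, where $\theta=\theta(m,q)<1$.*

(2) *If $m\ge60\log(100s)$, then for some choice of the phases*
$$\sup_uP^*(u)\le(s+1)^2(0.9)^J.$$

*Proof.* Let $X$ run over the subsets of $\{0,\dots,s\}$ with $m+1$ elements. We have
$$P^*(u)^q\le\sum_X\prod_{\xi\in X}P_\xi(u)^{q/(m+1)}.$$
By strict concavity, $\mathbf E(1+\cos\varphi)^a<1$ for $0<a<1$. This proves the first statement.

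For the second, let $\mathcal G$ be the grid of step $2\pi/(100s)$ on the torus $(\mathbf R/2\pi\mathbf Z)^J$. Put
$$Y_\xi(v)=\prod_{j=1}^J\Big(\sqrt{1+\cos(\xi v_j+\varphi_{\xi j})}+0.025\Big),\qquad Z=\sum_{v\in\mathcal G}\sum_X\prod_{\xi\in X}Y_\xi(v).$$
The function $\sqrt{1+\cos t}$ has Lipschitz constant $2^{-1/2}$. Hence $P_\xi(u)^{1/2}\le Y_\xi(v)$ for all $\xi$, where $v$ is a grid point nearest to $u$. Consequently $P^*(u)\le Z^{2/(m+1)}$ for all $u$.

The mean of $\sqrt{1+\cos t}$ is $2\sqrt2/\pi<0.905$. Therefore
$$\mathbf EZ\le(100s)^J(s+1)^{m+1}(0.93)^{J(m+1)}.$$
Choose phases with $Z\le\mathbf EZ$, and note that $e^{1/30}(0.93)^2<0.9$. ∎

Let $\lambda\ge2$, and let $F(t,y)$ have size at most $\lambda$. By (A.2) there is a function
$$T(t,y)=\operatorname{Re}\sum_{\xi=0}^sc_\xi(t)e^{i\xi y},\qquad |F-T|\le e^{-\lambda}/3\quad\text{for }|y|\le1. \tag{1}$$
Here $s\le ce^{2\lambda}$ does not depend on $F$, and both $|c_\xi|$ and $\operatorname{Lip}c_\xi$ are at most $A:=2e^\lambda$.

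Take $0<\delta_0\le1$ and $0<\rho\le1/4$, and set
$$\delta_j=\delta_0\rho^j,\qquad H=2^JA(s+1)^2.$$
Let $R_\xi(t)$ and $R^*(t)$ be the values of $P_\xi$ and $P^*$ at $u=(t/\delta_1,\dots,t/\delta_J)$. Define
$$E(t,y)=\operatorname{Re}\sum_{\xi=0}^sc_\xi(t)R_\xi(t)e^{i\xi y}.$$

**LEMMA 2.** *For any phases there are functions $g_j^\pm$, with $|g_j^\pm|\le H$ and $\operatorname{Lip}g_j^\pm\le H/\delta_j$, such that for $|y|\le1$*
$$\Big|T(t,y)-E(t,y)-\sum_{j=1}^J\big(g_j^+(t+\delta_jy)+g_j^-(t-\delta_jy)\big)\Big|\le H\rho.$$
*Moreover, $E$ is Lipschitz in $t$ with constant $H/\delta_J$.*

*Proof.* Let $b_{\xi,j}$ be $c_\xi$ times the first $j$ factors of $R_\xi$. Then
$$|b_{\xi,j}|\le2^jA,\qquad \operatorname{Lip}b_{\xi,j}\le2^jA(s+1)/\delta_j.$$
This gives the assertion about $E$. By telescoping,
$$c_\xi(t)-c_\xi(t)R_\xi(t)=-\sum_{j=1}^Jb_{\xi,j-1}(t)\cos(\xi t/\delta_j+\varphi_{\xi j}).$$
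Also,
$$2e^{i\xi y}\cos(\xi t/\delta+\varphi)=e^{i(\xi(t+\delta y)/\delta+\varphi)}+e^{-i(\xi(t-\delta y)/\delta+\varphi)}.$$
Accordingly we put
$$g_j^\pm(u)=-\frac12\operatorname{Re}\sum_{\xi=0}^sb_{\xi,j-1}(u)\,e^{\pm i(\xi u/\delta_j+\varphi_{\xi j})}.$$
These functions satisfy the stated bounds. The only error comes from replacing $b_{\xi,j-1}(t)$ by $b_{\xi,j-1}(t\pm\delta_jy)$. It is at most $\sum_j2^{j-1}A(s+1)^2\rho\le H\rho$. ∎

Let $E_m(t,y)$ be the part of $E(t,y)$ formed by the $m$ frequencies with the largest values $R_\xi(t)$, padded by zero terms if $m>s+1$. This selection does not depend on $F$, and
$$|E(t,y)-E_m(t,y)|\le A(s+1)R^*(t). \tag{2}$$
We shall treat the surviving frequencies with the identity
$$\operatorname{Re}(\beta e^{i\xi y})=2\cos(\xi t/\delta)\operatorname{Re}\big(\beta e^{i\xi(t+\delta y)/\delta}\big)-\operatorname{Re}\big(\beta e^{2i\xi(t+\delta y/2)/\delta}\big). \tag{3}$$
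Its left side does not involve $\delta$, so each frequency may be handled at a scale of its own.

**PROPOSITION 1.** *There is an absolute constant $C\ge1$ with the following property. For $\mu\ge\lambda\ge2$ and $\nu\ge0$ there exist $N\le C\lambda$, real numbers $\tau_1,\dots,\tau_N$, and functions $w_1,\dots,w_N:\mathbf R\to[-1,1]$ such that:*

(i) *$|\tau_l|\le e^{-\nu}$, and $|\tau_l|\operatorname{Lip}w_j\le e^{-\mu}$ whenever $j<l$.*

(ii) *For every $F$ of size at most $\lambda$ on $\mathbf R^2$ there are functions $h_l$, depending linearly on $F$, with $|h_l|\le e^{C\lambda}$ and*
$$\Big|F(t,y)-\sum_{l=1}^Nw_l(t)h_l(t+\tau_ly)\Big|\le e^{-\lambda}\qquad(|y|\le1).$$

(iii) *All $w_l$ and $h_l$ have Lipschitz constants at most $e^{\nu+C\lambda\mu}$.*

*Proof.* Take $m=\lceil60\log(100s)\rceil$, and choose $J\le c\lambda$ so that $A(s+1)^3(0.9)^J\le e^{-\lambda}/3$. Then $m\le c\lambda$ and $H\le e^{c\lambda}$. Use the phases of Lemma 1(2). Put $\delta_0=e^{-\nu}$ and $\rho=e^{-c_1\mu}$, where the absolute constant $c_1$ is so large that
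$$(3m+2)H\rho\le e^{-\lambda}/3,\qquad (s+1)\rho\le e^{-\mu}.$$
The first $2J$ terms are those of Lemma 2, with $w_l\equiv1$.

Let $\eta=\delta_{J+1}$, and let $\chi_\alpha$, $\alpha\in\mathbf Z$, be the piecewise linear hat functions with nodes $t_\alpha=\alpha\eta$. By Lemma 2 and (2),
$$\Big|E(t,y)-\sum_\alpha\chi_\alpha(t)E_m(t_\alpha,y)\Big|\le H\rho+e^{-\lambda}/3.$$
The sum on the left splits into $3m$ functions of the form
$$U(t,y)=\sum_{\alpha\in\Gamma}\chi_\alpha(t)\operatorname{Re}(\beta_\alpha e^{i\xi_\alpha y}). \tag{4}$$
Here $\Gamma$ is a residue class modulo $3$, $|\beta_\alpha|\le2^JA$, and the frequencies $\xi_\alpha$ do not depend on $F$.

Let $\tilde\chi_\alpha$ be the trapezoidal function that equals $1$ for $|t-t_\alpha|\le5\eta/4$ and $0$ for $|t-t_\alpha|\ge3\eta/2$. For $0<\delta\le\rho\eta$ define
$$\begin{aligned}
w(t)&=\sum_{\alpha\in\Gamma}\chi_\alpha(t)\cos(\xi_\alpha t/\delta),\\
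h(u)&=2\sum_{\alpha\in\Gamma}\tilde\chi_\alpha(u)\operatorname{Re}(\beta_\alpha e^{i\xi_\alpha u/\delta}),\\
g(u)&=-\sum_{\alpha\in\Gamma}\chi_\alpha(u)\operatorname{Re}(\beta_\alpha e^{2i\xi_\alpha u/\delta}).
\end{aligned}\tag{5}$$
In each sum the supports do not overlap. Hence $|w|\le1$ and $\operatorname{Lip}w\le(s+1)/\delta$. The functions $g,h$ are bounded by $H$ and have Lipschitz constants at most $H/\delta$.

If $\chi_\alpha(t)\ne0$ and $|y|\le1$, then $\tilde\chi_\alpha(t+\delta y)=1$. Thus (3) gives
$$|U(t,y)-g(t+\delta y/2)-w(t)h(t+\delta y)|\le2^JA\delta/\eta\le H\rho.$$

Apply this to the $3m$ functions (4) with $\delta=\delta_{J+2},\dots,\delta_{J+3m+1}$ in turn. Each time, list the term $g$, with weight $1$, before the term $wh$. We obtain $N=2J+6m$ terms, and the total error is at most
$$2e^{-\lambda}/3+(3m+2)H\rho\le e^{-\lambda}.$$

A nonconstant weight built at scale $\delta$ is followed only by terms with $|\tau_l|\le\rho\delta$. This proves (i). Statement (iii) holds because the smallest scale is $e^{-\nu}\rho^{J+3m+1}$. ∎

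## 3. PACKING OF PRODUCTS AND CONSTRUCTION OF THE DETERMINANT

An inner product is one coefficient of a product of two polynomials. We use this observation with a small parameter, as is done for approximate algorithms in algebraic complexity [3, Chap. 15].

**LEMMA 3.** *Let $p_0\in\mathbf R$, and let $|p_l|\le1$ and $|z_l|\le H$ for $1\le l\le L$. For $0<\varepsilon\le1/2$ put*
$$V_l=\sum_{j=0}^{l-1}\varepsilon^jp_j,\qquad V=V_{L+1}.$$
*Then*
$$\Big|\sum_{l=1}^Lp_lz_l-V\sum_{l=1}^L\varepsilon^{-l}z_l+\sum_{l=1}^L\varepsilon^{-l}V_lz_l\Big|\le2\varepsilon LH.$$

*Proof.* We have $|\varepsilon^{-l}(V-V_l)-p_l|\le2\varepsilon$. ∎

The cross terms $\varepsilon^{-l}V_lz_l$ are very large. However, $V_l$ contains only the weights that precede the $l$th one. By Proposition 1(i), these weights hardly change under a shift by $\tau_ly$. This will remove one variable from each cross term.

For functions $S_{ij}$, $0\le i<j\le k$, define
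$$D_0=1,\qquad D_j=\sum_{i<j}D_iS_{ij}. \tag{6}$$
Expansion along the last column shows that
$$D_k=\det\begin{pmatrix}S_{01}&S_{02}&\cdots&S_{0k}\\-1&S_{12}&\cdots&S_{1k}\\&\ddots&\ddots&\vdots\\0&&-1&S_{k-1,k}\end{pmatrix}. \tag{7}$$

A *ridge sum of complexity at most $\Lambda$* is a sum $\sum_{a\in\mathcal A}h_a(a\cdot x)$ in which $\mathcal A$ has at most $\Lambda$ elements, each $h_a$ has size at most $\Lambda$, and each $a$ satisfies $|a|_1=\sum_j|a_j|\le1$.

**PROPOSITION 2.** *For every $k\ge1$ there is $\kappa_k\ge1$ with the following property. Let $\lambda\ge2$, and let $F$ have size at most $\lambda$ on $\mathbf R^k$. Then there are ridge sums $S_{ij}(x_1,\dots,x_j)$, $0\le i<j\le k$, of complexity at most $\lambda^{\kappa_k}$, such that*
$$|F-D_k|\le e^{-\lambda}\quad\text{on }[-1,1]^k.$$
*All the directions, and the sums $S_{ij}$ with $j<k$, depend only on $k$ and $\lambda$. The sums $S_{ik}$ depend linearly on $F$.*

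*Proof.* For $k=1$ take $S_{01}=F$. Assume the statement for $k$, and let $F(x,y)$, $x\in\mathbf R^k$, $y\in\mathbf R$, have size at most $\lambda$. Errors below are measured uniformly on $[-1,1]^{k+1}$. In bounds of the form $\lambda^c$ the exponent depends only on $k$.

*Step 1. Reduction to functions of two linear forms.* Interpolate $F$ piecewise linearly in $y$, with step $e^{-3\lambda}$. The error is at most $e^{-2\lambda}$. Apply the induction hypothesis, with $2\lambda$ in place of $\lambda$, to the sections $F(\cdot,y_\alpha)$ at the nodes. The directions and the minors $D_0,\dots,D_{k-1}$ are the same for all sections. Collecting the terms with a given minor and a given direction, we approximate $F$ within $2e^{-2\lambda}$ by a sum
$$\sum_{i=1}^Iq_i(x)F_i(a_i\cdot x,y). \tag{8}$$
Here $q_i$ and $a_i$ do not depend on $F$. The number $I$ and the sizes of $q_i$ and $F_i$ are at most $\lambda^c$.

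By moving constants into $F_i$ and rescaling its first argument, we may assume that $|q_i|\le1$ and $|a_i|_1\le1/4$. If the last coordinate $a_{ik}$ of $a_i$ has modulus less than $\exp(-\lambda^{c'})$, replace it by that number. For $c'$ large enough this changes (8) by at most $e^{-2\lambda}$.

Thus there is $\lambda_1$, with $2\lambda\le\lambda_1\le\lambda^c$, such that (8) approximates $F$ within $3e^{-2\lambda}$, the functions $q_i,F_i$ have size at most $\lambda_1$, and
$$I\le\lambda_1,\qquad |q_i|\le1,\qquad |a_i|_1\le1/2,\qquad |a_{ik}|\ge e^{-\lambda_1}.$$

*Step 2. Separation of scales.* Put
$$\lambda_2=2\lambda_1,\qquad L_0=C\lambda_1\lambda_2,\qquad H=e^{C\lambda_2},\qquad \varepsilon=\frac{e^{-2\lambda}}{2L_0H}.$$
Choose $\mu$ with $\lambda_2\le\mu\le\lambda^c$ and
$$2L_0H\varepsilon^{-L_0}e^{\lambda_1-\mu}\le e^{-2\lambda}. \tag{9}$$
Apply Proposition 1 to $F_i$ with the parameters $\lambda_2$, $\mu$, and $\nu_i=i(C+1)\lambda_2\mu$. List the resulting terms first for $i=1$, then for $i=2$, and so on. Since $Ie^{-\lambda_2}\le e^{-2\lambda}$, we obtain
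$$\Big|F(x,y)-\sum_{l=1}^Lp_l(x)h_l(t_l)\Big|\le4e^{-2\lambda},\qquad t_l=b_l\cdot x+\tau_ly, \tag{10}$$
where $L\le L_0$ and $|h_l|\le H$. Each $b_l$ is one of the $a_i$, and the corresponding $p_l$ has the form $q_i(x)w(a_i\cdot x)$. In particular $|p_l|\le1$ and $|b_l|_1+|\tau_l|\le1$.

We claim that
$$|\tau_l|\operatorname{Lip}p_j\le2e^{-\mu}\qquad(j<l). \tag{11}$$
The factor $q_i$ of $p_j$ contributes at most $e^{\lambda_1-\nu_1}\le e^{-\mu}$. If the terms $j$ and $l$ come from the same $F_i$, the factor $w$ contributes at most $e^{-\mu}$ by (i). Otherwise (i) and (iii) bound its contribution by $\exp(\nu_i+C\lambda_2\mu-\nu_{i+1})\le e^{-\mu}$. This proves (11).

*Step 3. Packing.* Define $V(x)$ and $V_l(x)$ as in Lemma 3, with $p_0=0$. They do not depend on $F$. Put
$$S(x,y)=\sum_{l=1}^L\varepsilon^{-l}h_l(t_l).$$
Write $x=(x',x_k)$ and $b_l=(b_l',b_{lk})$, and define functions of $k$ variables by
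$$G_l(x',t)=-\varepsilon^{-l}h_l(t)\,V_l\Big(x',\frac{t-b_l'\cdot x'}{b_{lk}}\Big).$$
At $t=t_l$ the last argument of $V_l$ equals $x_k+\tau_ly/b_{lk}$. Hence (11) gives
$$|G_l(x',t_l)+\varepsilon^{-l}V_l(x)h_l(t_l)|\le2H\varepsilon^{-L_0}e^{\lambda_1-\mu}.$$
Together with (9), (10), and Lemma 3, this yields
$$\Big|F(x,y)-V(x)S(x,y)-\sum_{l=1}^LG_l(x',t_l)\Big|\le6e^{-2\lambda}. \tag{12}$$
The numbers $L_0\log(1/\varepsilon)$ and $\nu_I+C\lambda_2\mu$ are at most $\lambda^c$. Therefore so are the sizes of $V$ and $G_l$ and the complexity of $S$.

*Step 4. The new matrix.* Choose $\lambda_3\le\lambda^c$, independent of $F$, so that $V$ and all $G_l$ have size at most $\lambda_3$ and
$$(L+\sup|S|)e^{-\lambda_3}\le e^{-2\lambda}.$$
Apply the induction hypothesis a second time, with the parameter $\lambda_3$. It supplies the columns $j<k$ of the new matrix, and with them minors $D_0,\dots,D_{k-1}$ that depend only on $x'$. These same minors serve for $V$ and for every $G_l$. Thus on $[-1,1]^k$
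$$\Big|V(x)-\sum_{i<k}D_i(x')S_{ik}(x)\Big|\le e^{-\lambda_3},\qquad
\Big|G_l(x',t)-\sum_{i<k}D_i(x')S_i^{(l)}(x',t)\Big|\le e^{-\lambda_3}.$$
The first inequality provides column $k$, which is independent of $F$, and says that $|V-D_k|\le e^{-\lambda_3}$. For the last column take
$$S_{i,k+1}=\sum_{l=1}^LS_i^{(l)}(x',t_l)\quad(i<k),\qquad S_{k,k+1}=S.$$
Since $|b_l|_1+|\tau_l|\le1$, we have $|t_l|\le1$, and these functions are ridge sums in $(x,y)$ of complexity at most $\lambda^c$. Their directions do not depend on $F$, and every step was linear in $F$. Finally, (6) and (12) give
$$|F-D_{k+1}|\le7e^{-2\lambda}\le e^{-\lambda}.\qquad∎$$

## 4. ESTIMATES ON FINITE SETS

The lower bound below uses Warren's estimate for sign patterns, as do [1, 10, 13]. Projection onto polynomials does not respect products. We restrict the functions instead to finite sets adapted to the directions, and we remove the linear part by the classical differences along level hyperplanes (see [14]).

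**PROPOSITION 3.** *Let $d\ge2$, $r\in\mathbf N$, and $n,N\ge1$. Let $\Psi$ be a polynomial of degree at most $k$ in $N$ variables, and let $\mathcal H$ consist of the functions*
$$S+\Psi(g_1,\dots,g_N),\qquad S\in M_n,\quad g_1,\dots,g_N\in M_1.$$
*Then*
$$dist(W_\infty^{r,d},\mathcal H,L_1)\ge\exp\big(-cN(n+\log N)\big),$$
*where $c$ depends only on $d,r,k$.*

*Proof.* Let $C_0$ be a large integer, to be chosen in terms of $d$ and $k$. Put
$$L=C_0N2^n,\qquad M=L^N,\qquad \Omega=\{0,1\}^n\times\{0,\dots,L-1\}^N.$$
Set $L_i=2$ for $i\le n$ and $L_i=L$ for $n<i\le n+N$. Define $\ell_0=1/4$ and $\ell_i=\ell_{i-1}/(2L_i)$. For unit vectors $v_1,\dots,v_{n+N}$ consider the points
$$y_\omega=\sum_i\omega_i\ell_iv_i,\qquad\omega\in\Omega.$$
Since $(L_i-1)\ell_i\le(\ell_{i-1}-\ell_i)/2$, we have $\sum_{j>i}(L_j-1)\ell_j\le\ell_i/2$. Thus $|y_\omega|\le1/8$, and points with different indices are at least $\ell_{n+N}/2$ apart.

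Divide $\mathbf R^d$ into cubes of side $\delta=\ell_{n+N}/(4\sqrt d)$. For any $x$, the points $x+y_\omega$ lie in different cubes. Let $\beta=1/(4d|\Omega|)$, and call the concentric cube of side $(1-\beta)\delta$ the *core* of a cube. Choose smooth functions $\phi_Q$, supported in the cubes $Q$ and equal to $1$ on their cores, whose derivatives of order at most $r$ are bounded by $c(\beta\delta)^{-r}$. Put
$$F=\sum_Q\varepsilon_Q\phi_Q,$$
where the $\varepsilon_Q$ are independent random signs and $Q$ runs over the cubes meeting $B^d$.

Then $bF\in W_\infty^{r,d}$ for $b=c(\beta\delta)^r$. Note that
$$|\Omega|\le M^2,\qquad(\beta\delta)^{-1}\le cM^6,\qquad n+N\le2\log_2M. \tag{13}$$
Let $Q_0$ be a cube of volume at least $c$ that is a union of grid cubes and lies in the ball of radius $1/2$. We claim that for some choice of signs
$$\|F-g/b\|_{L_1}\ge\frac{|Q_0|}{2|\Omega|}\qquad\text{for all }g\in\mathcal H. \tag{14}$$

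Suppose that (14) fails for some $g$. Let $a_1,\dots,a_n$ be the directions of $S$, and let $a_{n+1},\dots,a_{n+N}$ be those of $g_1,\dots,g_N$. Choose $v_i\perp a_i$. By Markov's inequality,
$$\sum_{\omega\in\Omega}|F-g/b|(x+y_\omega)<1 \tag{15}$$
for $x$ in more than half of $Q_0$. By periodicity, the $x\in Q_0$ for which some $x+y_\omega$ lies outside the cores form a set of measure at most $d\beta|\Omega||Q_0|=|Q_0|/4$. So we may fix $x$ such that (15) holds and all the points $x+y_\omega$ lie in cores.

Write $\omega=(e,l)$, with $e\in\{0,1\}^n$ and $l\in\{0,\dots,L-1\}^N$. For a function $G$ set
$$\Delta_lG=\sum_e(-1)^{e_1+\dots+e_n}G(x+y_{(e,l)}).$$
Then $\Delta_lS=0$. The value $g_j(x+y_{(e,l)})$ does not depend on $l_j$. Hence $\Delta_l(g/b)=\pi_l(z)$, where $z$ is a vector of
$$P=N2^nL^{N-1}=M/C_0$$
such values. The $\pi_l$ are $M$ polynomials of degree at most $k$, and they do not depend on $g$ or $x$.

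The number $\Delta_lF$ is an even integer, and $|\Delta_lF-\pi_l(z)|<1$ by (15). Therefore
$$\operatorname{sgn}(\Delta_lF-1)=\operatorname{sgn}(\pi_l(z)-1)\ne0\qquad\text{for all }l. \tag{16}$$

Fix the assignment of cubes to the indices $\omega$. The signs on the left of (16) are then independent. Each takes either value with probability at most $3/4$, because a sum of $2^n$ random signs is symmetric and vanishes with probability at most $1/2$. By (A.3), the right side of (16) ranges over at most $(4ekC_0)^{M/C_0}\le(9/8)^M$ patterns if $C_0$ is large. Thus (16) is solvable in $z$ with probability at most $(27/32)^M$.

It remains to count the assignments. Round all coordinates of $x,v_1,\dots,v_{n+N}$ to multiples of $\beta\delta/4$. Each coordinate of $x+y_\omega$ moves by less than $\beta\delta/2$, so a point of a core stays in its cube. By (13), the number of assignments is at most
$$\big(c/(\beta\delta)\big)^{d(n+N+1)}\le\exp(c\log^2M),$$
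with $c$ independent of $C_0$. Since $M\ge C_0$, we have $\exp(c\log^2M)(27/32)^M<1$ for large $C_0$. This proves (14).

By (13) and (14), the distance of $bF$ from $\mathcal H$ is at least $M^{-c}$. Finally, $\log M\le cN(n+\log N)$. ∎

## 5. PROOFS OF THE THEOREMS

*Proof of the Lower Bounds in Theorems 1–3.* Let $\Phi$ have $v$ variables and degree $k$. Every element of $\Phi(M_n)$ is a sum of at most $(vn+1)^k$ products of at most $k$ ridge functions. Each product is a continuous function of $k$ linear forms. For $k<d$, Theorem 1(b) now follows from (A.4).

For the remaining bounds it is enough to take $p=\infty$ and $q=1$. Theorem 1(c) is Proposition 3 with $(n,N)$ replaced by $(1,vn)$. The lower bound in Theorem 2 follows by taking $\Phi=z_1+z_2z_3$. The lower bound in Theorem 3 is Proposition 3 with $N=2m$. ∎

In the upper bounds we may assume that $n$ is large. By (A.1) it suffices to approximate functions of size at most $\lambda$, at the cost of an additional error $ce^{-\lambda/d}$.

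*Proof of the Upper Bound in Theorem 1.* Apply Proposition 2 with $k=d$ and $\lambda=n^{1/\kappa_d}$. All entries of the matrix (7) belong to $M_n$. The total error is at most $c\exp(-n^{1/\kappa_d}/d)$, so any $\gamma<1/\kappa_d$ will do. ∎

*Proof of the Upper Bound in Theorem 2.* We use a category argument, as Kahane [6] did for Kolmogorov's theorem. Fix an integer $\lambda\ge2$, and put $N=\lfloor C\lambda\rfloor$ and $H=e^{C\lambda}$. Consider the functions $w\in C[-1,1]$ such that every $F$ of size at most $\lambda$ lies within $4e^{-\lambda}$ of $M_N+w(x_1)M_N$, uniformly on $[-1,1]^2$. Let $\mathcal U_\lambda$ be the interior of this set. We show that $\mathcal U_\lambda$ is dense.

Let $w_0$ be a Lipschitz function on $\mathbf R$, and let $0<\varepsilon\le e^{-\lambda}/(2NH)$. Choose $\mu\ge\lambda$ and then $\nu\ge0$ so that
$$2NH\varepsilon^{-N}e^{-\mu}\le e^{-\lambda},\qquad e^{-\nu}\operatorname{Lip}w_0\le e^{-\mu}.$$
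Take $w_l,\tau_l,h_l$ from Proposition 1. Form $V$ and $V_l$ as in Lemma 3, with $p_l=w_l$ for $l\ge0$. Then $|V-w_0|\le2\varepsilon$, and $|V_l(t+\tau_ly)-V_l(t)|\le2e^{-\mu}$ for $|y|\le1$. Define
$$S_1=\sum_l\varepsilon^{-l}h_l(t+\tau_ly),\qquad S_0=-\sum_l\varepsilon^{-l}(V_lh_l)(t+\tau_ly).$$
Both functions belong to $M_N$. Proposition 1 and Lemma 3 give
$$|F-S_0-V(t)S_1|\le3e^{-\lambda}.$$
The bound $|S_1|\le NH\varepsilon^{-N}$ is uniform in $F$, so $V\in\mathcal U_\lambda$. Since $w_0$ and $\varepsilon$ were arbitrary, $\mathcal U_\lambda$ is dense.

By Baire's theorem, $\bigcap_\lambda\mathcal U_\lambda$ is a dense $G_\delta$ set. For $w$ in this set and a given $n$, take $\lambda=\lfloor n/C\rfloor$. ∎

*Proof of the Upper Bound in Theorem 3.* We use the notation of Section 2, now with the fixed number $m$. Choose $J\le c\lambda$ so that
$$A(s+1)\big(2(s+1)^{m+1}\theta^J\big)^{1/q}\le e^{-\lambda}.$$
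Take $\delta_0=1$ and $\rho=e^{-\lambda}/H$. By Lemma 1(1) and Fubini's theorem, there are phases with
$$A(s+1)\|R^*\|_{L_q[-1,1]}\le e^{-\lambda}.$$
By (1) and Lemma 2, the function $F-E$ lies within $2e^{-\lambda}$ of $M_{2J}$.

Divide $[-1,1]$ into short intervals $I_\alpha$, and choose $t_\alpha\in I_\alpha$. Both $E$ and $R^*$ are continuous. If the intervals are short enough, (2) shows that $E$ is within $ce^{-\lambda}$ in $L_q$ of
$$\sum_\alpha\mathbf 1_{I_\alpha}(t)E_m(t_\alpha,y).$$
This is a sum of $m$ functions $U=\sum_\alpha\mathbf 1_{I_\alpha}(t)\operatorname{Re}(\beta_\alpha e^{i\xi_\alpha y})$.

For each of them define $w,h,g$ by (5), summing over all $\alpha$. This time let $\chi_\alpha=\tilde\chi_\alpha$ be a continuous function with values in $[0,1]$, supported in $I_\alpha$ and equal to $1$ at the points of $I_\alpha$ at distance at least $\delta$ from its endpoints. By (3),
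$$U=g(t+\delta y/2)+w(t)h(t+\delta y)$$
unless $t$ is within $2\delta$ of an endpoint. Both sides are bounded independently of $\delta$, so their difference tends to zero in $L_q$ as $\delta\to0$.

Use the same $\delta$ for all $m$ functions. The terms $g$ then add up to one ridge function, and $F$ lies within $ce^{-\lambda}$ of $M_{2J+1}^{(m)}$. Since $J\le c\lambda$, we may take $\lambda$ proportional to $n$. ∎

*Proof of the Corollary.* Let $\sigma^{(d)}(t_0)\ne0$. We use the familiar expression of a product through differences of $\sigma$ (see [9]): uniformly for bounded $z$,
$$\sigma^{(d)}(t_0)\,z_1\cdots z_d=\lim_{\eta\to0}\eta^{-d}\sum_{X\subset\{1,\dots,d\}}(-1)^{d-|X|}\sigma\Big(t_0+\eta\sum_{j\in X}z_j\Big).$$
By (6), $D_d$ is a sum of $2^{d-1}$ products of at most $d$ entries. Pad the shorter products with factors equal to $1$. Then $D_d$ is a uniform limit of linear combinations of at most $4^d$ functions $\sigma(S)$ with $S\in M_{dn}$. This proves the first statement, with any $\gamma'<\gamma$.

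Now let $d=2$. After moving $t_0$ slightly, we may assume that $\sigma'(t_0)\sigma''(t_0)\ne0$. For small $z$ define $t_\pm(z)$ near $t_0$ by $\sigma(t_\pm)=\sigma(t_0)\pm z$. At $z=0$ the ratio $\sigma'(t_+)/\sigma'(t_-)$ equals $1$ and has a nonzero derivative. Take $w$ from Theorem 2. For small $\varepsilon>0$ there is a continuous function $z(x_1)$ for which this ratio equals $1+\varepsilon w(x_1)$.

For $S_0,S_1\in M_n$ we have, uniformly as $\eta\to0$,
$$\frac{\sigma(t_++\eta S_1/\varepsilon)+\sigma\big(t_-+\eta(S_0-S_1/\varepsilon)\big)-2\sigma(t_0)}{\eta}\longrightarrow\sigma'(t_-)(S_0+wS_1).$$
The two variable arguments of $\sigma$ belong to $M_{2n+1}$. Also $\sigma'(t_-)\to\sigma'(t_0)\ne0$ uniformly as $\varepsilon\to0$. Hence the second statement follows from Theorem 2. ∎

## APPENDIX

We state here the known results used above.

*Smoothing*

**(A.1)** *For $f\in W_p^{r,d}$ and $\lambda\ge2$ there is a function $F$ of size at most $\lambda$ on $\mathbf R^d$, depending linearly on $f$, with $\|f-F\|_{L_p}\le ce^{-\lambda/d}$.*

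Extend $f$ to $\mathbf R^d$ with bounded first-order Sobolev norm [16, Chap. VI], and convolve it with a mollifier of radius $\delta\le1$. The error is at most $c\delta$. The resulting function and its gradient are bounded by $c\delta^{-d}$. Take $\delta$ to be a suitable multiple of $e^{-\lambda/d}$. For bounded $\lambda$ one may take $F=0$.

**(A.2)** *For every $s\ge1$ there is a nonnegative trigonometric polynomial $K_s$ of degree at most $s$ with*
$$\int_{-\pi}^\pi K_s(y)\,dy=1,\qquad\int_{-\pi}^\pi|y|K_s(y)\,dy\le c/s.$$

This is the classical Jackson kernel. To obtain (1), convolve the periodic function $F(t,\arcsin(\sin y))$ with $K_s$ in the variable $y$, where $s=\lceil3ce^{2\lambda}\rceil$.

*Lower Estimates*

**(A.3)** (Warren [18]). *Let $\pi_1,\dots,\pi_M$ be real polynomials of degree at most $k$ in $P$ variables, where $k\ge1$ and $M\ge P$. The number of vectors $(\operatorname{sgn}\pi_1(z),\dots,\operatorname{sgn}\pi_M(z))$ without zero coordinates is at most $(4ekM/P)^P$.*

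**(A.4)** (Geuchen, Salanevich, Schavemaker, and Voigtlaender [5, Theorem 1.1]). *Let $1\le k<d$, $r\in\mathbf N$, and $1\le p,q\le\infty$. The deviation in $L_q$ of $W_p^{r,d}$ from the set of sums $\sum_{l=1}^NG_l(A_lx)$, with $A_l\in\mathbf R^{k\times d}$ and $G_l\in C(\mathbf R^k)$, is at least $cN^{-r/(d-k)}$.*
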